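\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\oo}{\{-1,1\}}
\newcommand{\Stab}{\mathbb{S}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\pmin}{p_{\min}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{restated}{Theorem~\ref{thm:main} (Restated)}

\title{A Pigeonhole Proof That Submodular Functions Are Noise Stable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cheraghchi, Klivans, Kothari and Lee
that non-negative submodular functions are \emph{noise stable} under product
distributions. Two of any three bits are equal, and giving those two bits the
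same noise cannot increase the expected value of a submodular function. This
reduces the theorem to functions of two variables, where non-negativity alone
suffices. The argument also yields the optimal constant.
\end{abstract}

\section{Introduction}

Write $u\vee v$ and $u\wedge v$ for the coordinatewise maximum and minimum of
two vectors. We call $f:\oo^n\to\RR$ \emph{submodular} when
\begin{equation}\label{eq:sub}
\forall u,v\in\oo^n:\quad f(u)+f(v)\geq f(u\vee v)+f(u\wedge v).
\end{equation}
Cheraghchi, Klivans, Kothari and Lee \cite{CKKL} proved that a non-negative
submodular function keeps most of its value, on average, when its input is
slightly perturbed. From this they derived an agnostic learning algorithm for
the class. The purpose of this note is to give a simpler proof of their
stability theorem. We begin with the two notions needed to state it.

\begin{definition}[Noise operator]
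Let $\Pi=\Pi_1\times\cdots\times\Pi_n$ be a product distribution on $\oo^n$ and
let $\rho\in[0,1]$. A sample $y\sim N_\rho(x)$ is obtained from $x\in\oo^n$ by
keeping each $x_i$ with probability $\rho$ and otherwise resampling it from
$\Pi_i$, independently for each $i$. We put
$T_\rho f(x)=\E_{y\sim N_\rho(x)}f(y)$.
\end{definition}

\begin{definition}[Noise stability]
We put $\Stab_\rho(f)=\E_{x\sim\Pi}[f(x)\,T_\rho f(x)]$.
\end{definition}

We prove the following, in the notation of Section~\ref{sec:prelim}.

\begin{theorem}\label{thm:main}
For every product distribution $\Pi$ on $\oo^n$ with minimum probability
$\pmin$, every non-negative submodular $f$ and every $\rho\in[0,1]$,
\[
\Stab_\rho(f)\;\geq\;\bigl(\rho+(1-\rho)\pmin\bigr)^2\,\norm{f}_2^2
\;\geq\;\bigl(2\rho-1+2\pmin(1-\rho)\bigr)\,\norm{f}_2^2 .
\]
\end{theorem}

\noindent N.B.: The outer inequality is the main theorem of \cite{CKKL}. Under
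the uniform distribution their constant is $\rho$ and ours is $(1+\rho)^2/4$.

\medskip
The proof is in Section~\ref{sec:proof} and uses no outside result.
Section~\ref{sec:tight}, which the proof does not need, shows that the same
argument finds the best constant for each distribution.

\subsection{Related Work}

The proof in \cite{CKKL} orders the coordinates, expands $f(y)$ as a
telescoping sum, and compares each term with a marginal value along a fixed
chain of sets. It then sums by parts and checks the signs of the resulting
coefficients. The same method underlies Vondr\'ak's Threshold Lemma \cite{Von}
and the sampling lemma of Buchbinder et al.\ \cite{BFNS}. One can replace the
computation by first extending $f$ to the solid cube and establishing either
the convexity of the Lov\'asz extension \cite{Lov} or the concavity of the
multilinear extension in non-negative directions \cite{CCPV}.

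The earlier result closest to our key lemma is due to Feige, Mirrokni and
Vondr\'ak. In its statement $f$ is viewed as a set function, and $A(p)$ contains
each element of $A$ independently with probability $p$.

\begin{lemma}[{\cite[Lemma 2.3]{FMV}}]
If $f$ is submodular and $A(p)$, $B(q)$ are sampled independently, then
\[
\E f(A(p)\cup B(q))\geq(1-p)(1-q)f(\emptyset)+p(1-q)f(A)+(1-p)qf(B)+pqf(A\cup B).
\]
\end{lemma}

Our Lemma~\ref{lem:equal} follows from the case $B=[n]\setminus A$, $q=1-p$, so
that inequality is theirs. They reach it by deriving a one-set version from
decreasing marginal returns and then applying it in two stages, by conditioning.

Later papers treat more general functions or more general noise. Over the
uniform distribution, Feldman and Vondr\'ak \cite{FV} obtain the low-degree
approximation of \cite{CKKL} from the self-bounding property, through total
influence and Fourier analysis. Feldman, Kothari and Vondr\'ak \cite{FKV} prove
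pointwise stability of self-bounding functions, again in the uniform case, by
estimating averages over Hamming spheres. For submodular functions their
constant tends to $(1+\rho)^2/4$ as $n$ grows. Xu \cite{Xu} extends the bound
of \cite{CKKL} to correlated noise, which we do not consider.

Our contribution is the proof, which we have not seen elsewhere. It needs no
chain of marginal values, summation by parts, continuous extension or Fourier
expansion. It is an induction whose step is the defining
inequality~\eqref{eq:sub}, applied once, and whose base case is $f\geq0$.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{f}_2^2=\E_{x\sim\Pi}[f(x)^2]$. A non-negative submodular
function stays non-negative and submodular if we \emph{fix} a variable to a
constant $s$, or \emph{merge} two variables into one. This is because the maps
$w\mapsto(s,w)$ and $(a,w)\mapsto(a,a,w)$ commute with $\vee$ and $\wedge$.

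\begin{definition}[Minimum probability]
With $p_i=\Pr_{x\sim\Pi}[x_i=1]$, we set $\pmin=\min_i\min\{p_i,1-p_i\}$.
\end{definition}

\noindent N.B.: The arXiv version of \cite{CKKL} prints $\min_i p_i$ here. Both
values of each bit have to be counted, since the theorem is false otherwise
(see Section~\ref{sec:tight}).

\section{Noise Stability by Merging Variables}\label{sec:proof}

We first treat noise that affects all coordinates at the same rate, as it does
under the uniform distribution. Section~\ref{subsec:prod} reduces the general
case to this one.

\subsection{Uniform Distribution}

\begin{lemma}\label{lem:equal}
Let $f$ be non-negative and submodular, $x\in\oo^n$ and $c\in[0,1]$. If
$y\in\oo^n$ has independent coordinates with $\Pr[y_i=x_i]=c$ for all $i$, then
$\E f(y)\geq c^2f(x)$.
\end{lemma}

\begin{proof}
We use induction on $n$. If $n\leq2$, then $y=x$ with probability at least
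$c^2$, and we are done since $f\geq0$.

If $n\geq3$, then two coordinates of $x$ are equal, say $x_1=x_2$. Write
$y=(a,b,w)$, where $a$ and $b$ are the first two bits. We have
\[
f(a,b,w)+f(b,a,w)\;\geq\;f(a,a,w)+f(b,b,w),
\]
trivially if $a=b$ and by \eqref{eq:sub} if $a\neq b$. Since $x_1=x_2$, swapping
$a$ and $b$ does not change the distribution of $y$. Taking expectations
therefore gives
\[
\E f(y)\;\geq\;\E f(a,a,w)\;\geq\;c^2f(x),
\]
where the last step is the induction hypothesis for the merged function
$(a,w)\mapsto f(a,a,w)$ at the point $(x_1,x_3,\dots,x_n)$.
\end{proof}

Under the uniform distribution $c=(1+\rho)/2$, and the lemma says that
$T_\rho f\geq\frac{(1+\rho)^2}{4}f\geq\rho f$ at every point.

\medskip
\noindent\emph{Remark.} The inequality $\E f(a,b,w)\geq\E f(a,a,w)$ is
classical. It is the simplest instance of Lorentz's rearrangement inequality
\cite{Lor}, and swapping two independent copies is the usual way to prove
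Chebyshev's association inequality. The point here is that the right-hand side
is the same problem with one variable fewer.

\subsection{Product Distributions}\label{subsec:prod}

\begin{restated}
Let $f$ be non-negative and submodular, let $\Pi$ be a product distribution,
and put $c=\rho+(1-\rho)\pmin$. Then
$\Stab_\rho(f)\geq c^2\norm{f}_2^2\geq(2c-1)\norm{f}_2^2$.
\end{restated}

\begin{proof}
Fix $x$. The coordinates of $y\sim N_\rho(x)$ are independent, and each
$c_i=\Pr[y_i=x_i]$ lies in $[c,1]$. We claim that this implies
$\E f(y)\geq c^2f(x)$. As $\E f(y)$ is affine in each $c_i$ separately, it is
enough to check the claim when every $c_i$ is $c$ or $1$. In that case, fix the
variables with $c_i=1$ to their values $x_i$ and apply Lemma~\ref{lem:equal} to
the rest.

Thus $T_\rho f(x)\geq c^2f(x)$. Multiply by $f(x)\geq0$ and average over
$x\sim\Pi$ to get the first inequality. The second follows from
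$(1-c)^2\geq0$.
\end{proof}

\section{The Optimal Constant}\label{sec:tight}

We only ever merge coordinates on which $x$ has the same value, so the two
values may be given different noise rates.

\begin{proposition}\label{prop:tight}
Let $c_+=\rho+(1-\rho)\min_ip_i$ and $c_-=\rho+(1-\rho)\min_i(1-p_i)$. Every
non-negative submodular $f$ satisfies
\[
\Stab_\rho(f)\geq c_+c_-\norm{f}_2^2 .
\]
If $n\geq2$ and $\Pi$ has full support, then some non-zero such $f$ attains
equality for all $\rho$.
\end{proposition}

\begin{proof}
Fix $x$. Now $c_i\in[c_+,1]$ when $x_i=1$, and $c_i\in[c_-,1]$ when $x_i=-1$.
As in Section~\ref{subsec:prod}, we may move each $c_i$ to an endpoint of its
interval and fix the variables with $c_i=1$. Any two remaining coordinates with
$x_i=x_j$ have $y_i$ and $y_j$ independent and identically distributed, so
merging them as in Lemma~\ref{lem:equal} does not increase $\E f(y)$. When no
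such pair is left, at most one coordinate of each sign remains, and $y=x$ with
probability at least $c_+c_-$. Hence $T_\rho f(x)\geq c_+c_-f(x)$, and we
multiply by $f(x)$ and average.

For equality, choose $i\neq j$ with $p_i$ smallest and $p_j$ largest. Let $f$ be
the indicator of the event $\{x_i=1,\ x_j=-1\}$. It is submodular, being the cut
function of one directed edge, and
\[
\Stab_\rho(f)/\norm{f}_2^2=\Pr[y_i=1,\ y_j=-1\mid x_i=1,\ x_j=-1]=c_+c_- .
\qedhere
\]
\end{proof}

This example also explains the definition of $\pmin$. Using $\min_ip_i$ in its
place would assert the constant $2c_+-1$. For $(p_1,p_2)=(0.5,0.9)$ and
$\rho=0.5$ that constant is $0.5$, whereas $c_+c_-=0.4125$. In general, with
$i$ and $j$ as above,
\[
c_+c_--(2c_+-1)=(1-\rho)(1-p_i-p_j)+(1-\rho)^2(1-p_i)p_j .
\]
We have $\min_kp_k\neq\pmin$ exactly when $p_i+p_j>1$, and then this difference
is negative for $\rho$ slightly below $1$. So for $n\geq2$ and $\Pi$ of full
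support, the statement with $\min_ip_i$ is either the outer inequality of
Theorem~\ref{thm:main} or false.

\end{document}
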